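\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\E}{{\bf E}\,}
\newcommand{\Prb}{{\bf Pr}}
\newcommand{\R}{{\bf R}}
\newcommand{\Q}{{\bf Q}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\F}{{\bf F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{{\rm sign}}

\title{Linear independence and an inverse theorem\\ for tilts of real-valued dice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a real random variable a die if it has finitely many values and takes both
signs. We prove that an asymmetric die is determined, up to scale, by the tilts
$\Prb(S_n>0)-\Prb(S_n<0)$ of its IID sums $S_n$. No arithmetic condition is
placed on the values or their probabilities. For asymmetric, pairwise
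nonproportional dice, each having incommensurable values, we prove more: their
tail probabilities are linearly independent over the polynomials in~$n$, and
satisfy no linear recurrence with polynomial coefficients. In general such dice
have no Edgeworth expansions of high order. The proofs rely instead on
congruences modulo large primes.
\end{abstract}

In this paper a {\em die} is a real random variable $X$ with finitely many
values, at least one positive and at least one negative. (A {\em value} is a
number taken with positive probability.) Write $X[n]$ for the total of $n$
independent rolls of~$X$, with $X[0]=0$, and define the {\em tilts} of~$X$ by
\[
T_n(X)=\Prb(X[n]>0)-\Prb(X[n]<0).
\]
When $X$ has mean zero, $T_n$ compares the median of $X[n]$ with its mean. When
$X=A-B$ with $A$ and $B$ independent, it is the advantage of $A$ over $B$ in a
match of $n$ rolls, as in the study of nontransitive dice \cite{BGH}.

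The notation $X\sim Y$ means that $X$ and $Y$ have the same law. A die is
{\em symmetric} if $X\sim -X$, and two dice are {\em proportional} if $Y\sim cX$
for some real $c\ne0$. A die is {\em arithmetic} if it is proportional to an
integer-valued die. Otherwise two of its values have an irrational ratio, and we
call it {\em irrational}.

Buhler, Gamst, Graham and Hales \cite{BGGH} determined the eventual sign of
$T_n$ for centered lattice dice, with explicit bounds, provided that the leading
Edgeworth coefficient is nonzero. They asked about more general random variables
and about thresholds other than the mean. Their main term sees only the variance,
the third moment and the lattice. How much of the die is visible in the tilts
themselves? For a symmetric die they all vanish. For every other die, lattice or
not, only the scale is lost.

\begin{theorem}\label{thm:inverse}
Let $X$ and $Y$ be dice. Suppose that $T_n(X)=T_n(Y)$ for all large~$n$, or that
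$\Prb(X[n]>0)=\Prb(Y[n]>0)$ for all large~$n$. Then either $X$ and $Y$ are both
symmetric, or $Y\sim cX$ for some $c>0$.
\end{theorem}

In particular, the tilts of a die are eventually zero only if it is symmetric.
By Sparre Andersen's identity \cite[XII.7]{Feller}, knowing all $\Prb(X[n]>0)$ is
the same as knowing the law of the first time that the running total is positive.
So that law also determines an asymmetric die, among dice, up to scale.

The substance of Theorem~\ref{thm:inverse} lies in the irrational case, where it
is a consequence of a much stronger phenomenon.

\begin{theorem}\label{thm:indep}
Let $X_1,\dots,X_N$ be asymmetric irrational dice, no two of them proportional.
Then the sequences
\[
n\mapsto \Prb(X_i[n]>t),\qquad 1\le i\le N,\quad t\in\R,
\]
are linearly independent over $\R[n]$. None of them is P-recursive, i.e., none
satisfies a nontrivial linear recurrence with coefficients in $\R[n]$.
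\end{theorem}

The main theorem of the paper, Theorem~\ref{thm:main}, treats all linear
identities among expectations of piecewise polynomial functions of $n$ and
$X_i[n]$. It also shows that an irrational die is determined up to sign, among
dice, by the numbers $\E|X[n]|$, or by the probabilities that $X[n]$ lies in one
bounded interval, however short.

Irrational dice are lattice walks of higher dimension in disguise. Suppose that
a finitely supported step $\xi$ generates $\Z^d$, that $\omega\in\R^d$ has
rationally independent coordinates, and that $\omega\cdot\xi$ is an asymmetric
die. Theorem~\ref{thm:inverse} says that, within this class, the probabilities of
finding the walk in the half-space $\omega\cdot x>0$ determine $d$, the walk and
the half-space, up to ${\rm GL}_d(\Z)$.

The closest earlier results are the following. Kwa\'snicki \cite{Kw}, proving a
conjecture of Chaumont and Doney \cite{CD}, showed that a random walk that can
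step upward is determined by the laws of all $\max(X[n],0)$. His step law is
otherwise arbitrary, but the data consist of a whole measure for each~$n$, where
we have a single number. Return probabilities determine symmetric walks on $\Z$
up to scale (Zhou \cite{Zhou}) and generic finitely supported centered walks on
$\Z$ up to scale and reflection (Larsen \cite{Larsen}); for the contrasting
situation in higher dimensions see \cite{BGM}. Burdick \cite{Burdick} deduced
symmetry, under a moment condition, from the fairness of all real linear
combinations of two rolls.

Asymptotic expansions are the tool in \cite{BGGH} and \cite{Larsen}, and they are
of little help here. A law with $d+1$ atoms has no classical Edgeworth expansion
of order~$d$, and the error in the lower-order expansions depends on Diophantine
properties of the atoms \cite{DF}. We work modulo a large prime~$p$, where $p$
rolls of $X$ behave like one roll of~$pX$. This is the familiar source of
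Lucas-type congruences for constant terms of Laurent polynomials (see, e.g.,
\cite{SvS}). Bringing primes to bear on arbitrary real parameters goes back at
least to Lech \cite{Lech}, and congruences were used to rule out recurrences by
Garrabrant and Pak \cite{GP}. The new step is to examine the place where the
Lucas-type congruence first fails, and to show that the die can be read off from
the failure.

Section~1 sets up the congruence and collects some tools. Section~2 proves the
main theorem. Section~3 treats arithmetic dice, deduces
Theorems~\ref{thm:inverse} and~\ref{thm:indep}, and gives examples.

\section{Preliminaries}

The generating function of a die $X$ is the finite sum
$F(z)=\sum_x\Prb(X=x)\,z^x$, whose exponents are real numbers. That of $X[n]$ is
$F(z)^n$.

\subsection{Payoffs}

A {\em payoff} $h$ is a family of real polynomials $h_x(n,y)$, indexed by
$x\in\R$, that is locally constant in $x$ outside a finite set of
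{\em breakpoints}. A total of $x$ after $n$ rolls is paid $h_x(n,x)$. Thus
$h_x=\sgn(x)$ gives the tilt, and $h_x=y\,\sgn(x)$ gives $\E|X[n]|$. The two
outermost polynomials are denoted $h_{-\infty}$ and $h_{+\infty}$, and the
{\em jump} at $t$ is the polynomial $J_t=h_{t+}-h_{t-}$. A payoff is {\em even}
if $h_{-x}(n,-y)=h_x(n,y)$. For a symmetric die, replacing $h$ by its even part
does not change the expected payment.

We will need to slide all breakpoints by a common amount. Given $X$ and~$h$, put
\[
\Phi(n,s)=\sum_y\Prb(X[n]=y)\,h_{y+s}(n,y),\qquad -\infty\le s\le+\infty,
\]
so that the expected payment is $\Phi(n,0)$. For fixed $n$ this is a step
function of~$s$, whose jump at $s$ is
\begin{equation}\label{eq:jump}
D(n,s)=\sum_t\Prb(X[n]=t-s)\,J_t(n,t-s).
\end{equation}
Say that $h$ is {\em flat} for $X$ if $D(n,s)=0$ for all $n\ge0$ and all~$s$.

If $h$ is flat then $\Phi(n,s)=\Phi(n,-\infty)$, unless $y+s$ is a breakpoint for
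some value $y$ of $X[n]$. The moments of $X[n]$ are polynomials in~$n$, so the
expected payment of a flat payoff has the form
\[
Q(n)+\sum_tQ_t(n)\,\Prb(X[n]=t)
\]
with finitely many polynomials $Q,Q_t$. It involves no tail probabilities at all.

\begin{lemma}\label{lem:flat}
Suppose that the polynomials $h_x$ all involve only $n$, or all involve only~$y$.
If $h$ has a nonzero jump then it is not flat for any die.
\end{lemma}

\begin{proof}
Let $t$ be largest with $J_t\ne0$, and let $c<0$ be the least value of~$X$. For
$s=t-nc$ the sum (\ref{eq:jump}) reduces to $\Prb(X=c)^nJ_t(n,nc)$, which is
nonzero for large~$n$.
\end{proof}

Some hypothesis is needed in the lemma. The payoff
$h_x=\sum_{u>-x}\Prb(X=u)(y-nu)$ has jumps, but its $\Phi$ vanishes identically
because $n+1$ rolls are exchangeable.

\subsection{Reduction modulo a prime}

\begin{lemma}\label{lem:reduce}
Let $R$ be a finitely generated subring of $\R$. There is an integer $\kappa\ge2$
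such that, for every large prime $p$, there is a unital ring homomorphism from
$R$ to the finite field $\F_{p^\kappa}$.
\end{lemma}

\begin{proof}
By the Nullstellensatz, the quotient of $R\otimes\Q$ by a maximal ideal is a
number field~$L$. The image of $R$ lies in ${\mathcal O}_L[1/m]$ for some
integer~$m\ge1$. For $p\nmid m$, reduce modulo a prime ideal above~$p$. Its
residue degree divides $\kappa=2\cdot[L:\Q]!$.
\end{proof}

Below, $R$ always contains the values and probabilities of the dice under
discussion and the coefficients of their payoffs. Once $R$ is chosen we fix
$\kappa$ and a homomorphism for each large~$p$, and write $u\equiv u'$ if $u$ and
$u'$ have the same image. The letter $q$ always denotes a power $p^{\kappa f}$
with $f\ge1$, so that $u^q\equiv u$ for all $u\in R$. Any finite list of nonzero
real numbers can be kept nonzero in $\F_{p^\kappa}$ by including them and their
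inverses in $R$ before $p$ is chosen.

\begin{lemma}\label{lem:frob}
For all integers $a\ge1$ and $r\ge0$,
\[
\Phi(aq+r,0)\equiv\sum_x\Prb(X[a]=x)\,\Phi(r,qx).
\]
\end{lemma}

\begin{proof}
In characteristic $p$ the $q$th power map is additive, and it fixes the
coefficients of~$F$. Hence $F(z)^{aq+r}\equiv F(z^q)^aF(z)^r$, coefficient by
coefficient. Apply the $R$-linear map $z^w\mapsto h_w(aq+r,w)$ to get
\[
\Phi(aq+r,0)\equiv\sum_{x,y}\Prb(X[a]=x)\,\Prb(X[r]=y)\,h_{qx+y}(aq+r,\,qx+y).
\]
Since $q\equiv0$, the last factor is congruent to $h_{qx+y}(r,y)$.
\end{proof}

\subsection{Probabilities near an extreme value}

\begin{lemma}\label{lem:vertex}
Let $\Gamma\subset\R$ be a group containing the values of a die $Y$, and let
$\lambda\colon\Gamma\to\R$ be additive. Suppose that, among the values of $Y$,
the maximum of $\lambda$ is attained only at~$v$. Then there are polynomials
$b_w$, $w\in\Gamma$, with
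\[
\Prb(Y[k]=kv+w)=\Prb(Y=v)^k\,b_w(k)\qquad\mbox{for all }k\ge0.
\]
For each $C$, only finitely many $w$ with $\lambda(w)\ge-C$ have $b_w\ne0$.
\end{lemma}

\begin{proof}
Write the generating function as $\Prb(Y=v)\,z^v(1+U)$. There is an $\eta>0$ such
that $\lambda\le-\eta$ on the exponents of~$U$. Let $b_w(k)$ be the coefficient of
$z^w$ in $\sum_i\binom{k}{i}U^i$. Only terms with $i\le-\lambda(w)/\eta$
contribute to it, and both assertions follow.
\end{proof}

The lemma will be used twice: once with $\lambda(x)=x$, and once with a $\lambda$
unrelated to the ordering of the real line.

\subsection{A fact about primes}

We quote a theorem of Vinogradov, in the general form due to Rhin \cite{Rhin}:
{\em if a real polynomial has an irrational coefficient other than its constant
term, then its values at the primes are uniformly distributed modulo}~1. By
Weyl's criterion it follows that, for irrational $\eps$ and any $m$, the vectors
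$(p\eps,p^2\eps,\dots,p^m\eps)$ are uniformly distributed in $(\R/\Z)^m$.

\begin{lemma}\label{lem:primes}
Let $\eps$ be irrational, $I$ a nonempty bounded open interval, and
$\kappa\ge2$, $d\ge0$ integers. For infinitely many primes $p$ there are integers
$r_1,\dots,r_{d+1}$, pairwise incongruent modulo~$p$, such that
$r_f-p^{\kappa f}\eps\in I$ for every~$f$.
\end{lemma}

\begin{proof}
Choose $d+1$ disjoint closed arcs of positive length in $\R/\Z$. The exponents
$\kappa f$ and $\kappa f-1$, for $1\le f\le d+1$, are positive and distinct. So
for infinitely many $p$, and for every $f$, the number $-p^{\kappa f}\eps$ lies
in $I+\Z$ while $p^{\kappa f-1}\eps$ lies in the $f$th arc. The first condition
provides~$r_f$. Since $r_f/p=p^{\kappa f-1}\eps+O(1/p)$, the second makes the
$r_f/p$ distinct modulo~1 when $p$ is large.
\end{proof}

\section{Main Theorem}

Throughout this section $X_1,\dots,X_N$ are dice, $h_1,\dots,h_N$ are payoffs for
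them, and the corresponding functions $\Phi_i$ satisfy
\begin{equation}\label{eq:rel}
\sum_{i=1}^N\Phi_i(n,0)=0\qquad\mbox{for all large }n.
\end{equation}
Rescaling and symmetry produce some obvious identities of this kind. We will show
that, once these are set aside, every irrational die in (\ref{eq:rel}) has a flat
payoff. The formal statement is Theorem~\ref{thm:main}, at the end of the
section.

\subsection{Proof Outline}

Lemma~\ref{lem:frob} replaces $aq+r$ rolls by $a$ rolls magnified $q$ times,
followed by $r$ ordinary rolls. While $r/q$ is small, the ordinary rolls cannot
overturn a nonzero magnified total. They first become able to do so when $r/q$
passes a number $\eps$ that we call the {\em first wall}. Just beyond the wall,
they succeed only if all but a bounded number of them show an extreme value. The
probability of such an event is an exponential in $r$ times a polynomial in~$r$.

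We first remove the terms that are present before the wall (\S2.2, \S2.3). Next
we choose $a$ so that $\eps$ is irrational, and write down the congruence at the
wall (\S2.4). The exponentials are hard to control modulo~$p$, so we eliminate
them with a determinant, which is shown to be a nonzero polynomial (\S2.5).
Lemma~\ref{lem:primes} then gives this polynomial too many roots modulo~$p$
(\S2.6).

\subsection{Before the wall}

\begin{prop}\label{prop:before}
For all $a\ge1$ and $r\ge0$ the real number
\begin{align*}
B(a,r)=\sum_i\Big(&\Prb(X_i[a]<0)\,\Phi_i(r,-\infty)+\Prb(X_i[a]=0)\,\Phi_i(r,0)\\
&\quad+\Prb(X_i[a]>0)\,\Phi_i(r,+\infty)\Big)
\end{align*}
is zero.
\end{prop}

\begin{proof}
If not, include its inverse in~$R$. For large $p$, each nonzero value $x$ of
$X_i[a]$ has $\Phi_i(r,qx)=\Phi_i(r,\pm\infty)$, according to the sign of~$x$.
Then (\ref{eq:rel}) and Lemma~\ref{lem:frob} give $B(a,r)\equiv0$, which is
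impossible for a unit of~$R$.
\end{proof}

\subsection{Normalizing the dice}

For the rest of this section assume that no two $X_i$ are proportional, and that
$h_i$ is even whenever $X_i$ is symmetric.

Let $(X,h)$ be one of the pairs $(X_i,h_i)$, and let $c$ be either the largest or
the smallest value of~$X$. Put
\[
Y=X/c,\qquad g_x(n,y)=h_{cx}(n,cy)-h_{-c\infty}(n,cy).
\]
Then $Y$ has largest value 1, and $g_x=0$ for all sufficiently negative~$x$. The
function attached to $(Y,g)$ is $\Psi(n,s)=\Phi(n,cs)-\Phi(n,-c\infty)$. In
particular, $g$ is flat for $Y$ exactly when $h$ is flat for~$X$.

If the two choices of $c$ give the same law then, by comparing second moments,
$X$ is symmetric. In that case they also give the same $g$, and we keep one copy
and double its payoff. The outcome is a list of pairs $(Y_j,g_j)$, with functions
$\Psi_j$, in which {\em the laws of the $Y_j$ are distinct}.

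Apply Lemma~\ref{lem:frob} to (\ref{eq:rel}) and subtract $B(a,r)=0$. The terms
with $x=0$ cancel. Those with $x<0$ correspond to the positive choice of $c$, and
those with $x>0$ to the negative choice. Thus, for large~$p$ and all $r\ge0$,
\begin{equation}\label{eq:oriented}
\sum_j\;\sum_{x<0}\Prb(Y_j[a]=x)\,\Psi_j(r,qx)\equiv0.
\end{equation}

Let $\Gamma$ be the group generated by the values of the $Y_j$ and the
breakpoints of the~$g_j$. It contains~$\Z$. Put $\pi_j=\Prb(Y_j=1)$.
Lemma~\ref{lem:vertex}, with $\lambda(x)=x$ and $v=1$, gives
\begin{equation}\label{eq:P}
\Psi_j(k,\delta-k)=\pi_j^k\,P_j(\delta;k),\qquad
P_j(\delta;k)=\sum_wb_{j,w}(k)\,g_{j,\delta+w}(k,k+w),
\end{equation}
for real $\delta$ and integers $k\ge0$. As $\delta$ ranges over a bounded set,
only finitely many $w$ contribute. So $P_j(\delta;k)$ is a polynomial in $k$, and
this polynomial is independent of $\delta$ in a neighborhood of any point
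outside~$\Gamma$.

\subsection{The first wall}

\begin{prop}\label{prop:wall}
Suppose that $g_j$ is not flat for some irrational $Y_j$. Then there are an
irrational $\eps>0$, a nonempty set $S$ of indices, and numbers $\alpha_j>0$ for
$j\in S$, with the following properties.
\begin{enumerate}
\item For $j\in S$, the die $Y_j$ has an irrational value and $g_j$ is not flat.
\item Given $R$ and a constant $C$, if $p$ is large then every $q$ and every
integer $r$ with $|r-q\eps|\le C$ satisfy
\[
\sum_{j\in S}\alpha_j\,\pi_j^r\,P_j(r-q\eps;r)\equiv0.
\]
\end{enumerate}
\end{prop}

\begin{proof}
The group $\Gamma$ is free abelian of finite rank. Let $\|\cdot\|$ be the
$\ell_1$ norm with respect to a basis, and let $K$ be the largest norm of a value
of any~$Y_j$. A nonzero rational $x\in\Gamma$ has
$1\le\|x\|=|x|\cdot\|1\|\le K|x|$. Hence all nonzero elements of $\Gamma$ of
absolute value less than $1/K$ are irrational.

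An irrational die has a positive value and a negative value whose ratio is
irrational, and their nonnegative integer combinations are dense in~$\R$. We can
therefore fix $a$ so that, for some $j$ with $g_j$ not flat, $Y_j[a]$ has a value
in $(-1/(2K),0)$. Let $-\eps$ be the largest negative value of any $Y_j[a]$ with
$g_j$ not flat. Let $S$ consist of those $j$, with $g_j$ not flat, for which
$\alpha_j=\Prb(Y_j[a]=-\eps)$ is positive. Since $\eps<1/(2K)$ it is irrational,
and the first property follows.

Now let $|r-q\eps|\le C$ with $p$ large, so that $0\le r\le q/(2K)$, and consider
the terms of (\ref{eq:oriented}). If $x\ne0$ is a value of $Y_j[a]$ and $y$ is a
value of $Y_j[r]$, then
\[
\|qx+y\|\ge q-Kr\ge q/2,
\]
so $qx+y$ is not a breakpoint. For flat $g_j$ this gives
$\Psi_j(r,qx)=\Psi_j(r,-\infty)=0$. For the other $j$, a term with $x<-\eps$
vanishes because $qx+y\le q(x+\eps)+C$ lies to the left of all breakpoints. What
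remains is $\sum_{j\in S}\alpha_j\Psi_j(r,-q\eps)$, which (\ref{eq:P}) puts in the
stated form.
\end{proof}

\subsection{A nonzero determinant}

No primes are involved in this step. Let $S$ be as in
Proposition~\ref{prop:wall}, and let $l$ be an indeterminate.

\begin{prop}\label{prop:det}
There are a nonempty bounded open interval $I$ and a set $M$ of $|S|$ integers
such that the matrix
\[
\Big(\pi_j^m\,P_j(\delta+m;\,l+m)\Big)_{m\in M,\;j\in S}
\]
is the same for all $\delta\in I$, and its determinant $\Delta(l)$ is a nonzero
polynomial.
\end{prop}

\begin{proof}
For $\delta\notin\Gamma$ consider the matrix with these entries and with a row
for every $m\in\Z$. Choose $\delta_0\notin\Gamma$ at which its rank over $\R(l)$
is as large as possible, and a set $M$ of rows forming a basis of its row space.
These finitely many rows are constant on a bounded open interval $I$
containing~$\delta_0$. If $|M|=|S|$ we are done, so suppose that $|M|<|S|$.

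\medskip\noindent{\em A relation on short intervals.}
There are polynomials $\beta_j(l)$, not all zero, forming a vector orthogonal to
the rows in~$M$. Since the rank is maximal, these rows span the row space for
every $\delta\in I\setminus\Gamma$. So the vector is orthogonal to all rows for
all such~$\delta$. Specialize $l$ to an integer, take $m=k-l$ with $k\ge0$, and
use (\ref{eq:P}):
\[
\sum_{j\in S}\beta_j(l)\,\pi_j^{-l}\,\Psi_j(k,\delta-l)=0,
\qquad\delta\in I\setminus\Gamma.
\]
The left side is a step function of $\delta$ and $\Gamma$ is countable, so its
jumps in $I$ vanish. Let $S'=\{j\in S:\beta_j\ne0\}$, and let $D_j$ be the jump
function (\ref{eq:jump}) of $(Y_j,g_j)$. For all integers $k\ge0$ and $l$ we have
\begin{equation}\label{eq:short}
\sum_{j\in S'}\beta_j(l)\,\pi_j^{-l}\,D_j(k,s)=0
\qquad\mbox{whenever }s+l\in I.
\end{equation}

\medskip\noindent{\em Removing the restriction on $s$.}
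Let $V$ be the set of all values of the $Y_j$, $j\in S'$. It contains an
irrational number. Take an additive $\lambda\colon\Gamma\to\R$ that is zero at 1
and positive at that number. All of its maximum points on $V$ are irrational.
After a small perturbation, $\lambda$ has a unique maximum point $v$ on $V$, and
$v$ is irrational. Let $S''$ be the nonempty set of $j\in S'$ for which
$u_j=\Prb(Y_j=v)$ is positive.

Fix $w\in\Gamma$ and take $s=-kv-w$. The probabilities occurring in $D_j(k,s)$
are $\Prb(Y_j[k]=kv+w+t)$, with $t$ a breakpoint. For $j\in S'\setminus S''$ they
vanish when $k$ is large, as one sees by applying~$\lambda$. For $j\in S''$,
Lemma~\ref{lem:vertex} provides a polynomial $Q_{j,w}$ with
\[
D_j(k,-kv-w)=u_j^k\,Q_{j,w}(k)\qquad\mbox{for all }k\ge0.
\]
By (\ref{eq:short}), the function of two real variables
\[
\Theta_w(k,l)=\sum_{j\in S''}\beta_j(l)\,\pi_j^{-l}\,u_j^k\,Q_{j,w}(k)
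\]
vanishes at all integer points with $k$ large and $\theta:=l-kv-w\in I$. In the
coordinates $k,\theta$ it is a finite sum
\[
\sum_{\rho,i}\rho^k\,k^i\,\phi_{\rho,i}(\theta),
\]
where the $\rho$ are distinct {\em positive} numbers and the $\phi_{\rho,i}$ are
real analytic. Suppose that some $\phi_{\rho,i}$ is not identically zero. Take the
largest such $\rho$, then the largest such~$i$, and pick $\theta_0\in I$ with
$\phi_{\rho,i}(\theta_0)\ne0$. As $v$ is irrational, there are integer points with
$k\to\infty$ and $\theta\to\theta_0$. Along them $\Theta_w/(\rho^kk^i)$ tends to
$\phi_{\rho,i}(\theta_0)$, a contradiction. Hence $\Theta_w$ vanishes identically,
for every $w\in\Gamma$.

Fix an $l$ for which all $\gamma_j=\beta_j(l)\pi_j^{-l}$, $j\in S''$, are nonzero.
Since $w$ was arbitrary,
\begin{equation}\label{eq:long}
\sum_{j\in S''}\gamma_j\,D_j(k,s)=0\qquad\mbox{for all }k\ge0,\ s\in\Gamma.
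\end{equation}

\medskip\noindent{\em Separating the dice.}
Put $G_j(\xi)=\E e^{\xi Y_j}$ for real $\xi$, and let $J_{j,t}$ be the jumps
of~$g_j$. For each $k$ the function $D_j(k,\cdot)$ is supported on a finite subset
of $\Gamma$, and (\ref{eq:jump}) gives
\[
\sum_sD_j(k,s)\,e^{-\xi s}
=\sum_te^{-\xi t}\,J_{j,t}\Big(k,\frac{d}{d\xi}\Big)\,G_j(\xi)^k.
\]
For fixed $\xi$ this is $G_j(\xi)^k$ times a polynomial in~$k$. The laws of the
$Y_j$ are distinct, so the positive numbers $G_j(\xi)$ are distinct for all $\xi$
outside a discrete set. Distinct exponentials in $k$ are linearly independent over
the polynomials. Therefore (\ref{eq:long}) forces
$\sum_sD_j(k,s)e^{-\xi s}=0$ for each $j\in S''$, all $k$, and all such~$\xi$.
Then $D_j$ vanishes identically, although $g_j$ is not flat. This contradiction
shows that $|M|=|S|$.
\end{proof}

\subsection{Finishing the proof}

\begin{theorem}\label{thm:main}
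Let $X_1,\dots,X_N$ be dice, no two of them proportional. Let $h_1,\dots,h_N$ be
payoffs, with $h_i$ even whenever $X_i$ is symmetric. Suppose that the expected
payments after $n$ rolls add up to zero for all large~$n$. Then $h_i$ is flat for
$X_i$ whenever $X_i$ is irrational.
\end{theorem}

\begin{proof}
Suppose not. Take $\eps$, $S$ and the $\alpha_j$ from
Proposition~\ref{prop:wall}, and $I$, $M$, $\Delta$ from
Proposition~\ref{prop:det}. Let $d$ be the degree of~$\Delta$. Include in $R$ the
coefficients of the entries of the matrix, together with the inverses of the
$\alpha_j$, of the $\pi_j$, and of the leading coefficient of~$\Delta$. This
fixes~$\kappa$. Choose a large prime $p$ and integers $r_1,\dots,r_{d+1}$ as in
Lemma~\ref{lem:primes}.

Fix $f$, and put $q=p^{\kappa f}$ and $\delta=r_f-q\eps\in I$.
Proposition~\ref{prop:wall}, with $r=r_f+m$, gives
\[
\sum_{j\in S}\big(\alpha_j\pi_j^{r_f}\big)\,\pi_j^m\,P_j(\delta+m;\,r_f+m)\equiv0
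\qquad\mbox{for all }m\in M.
\]
The vector $(\alpha_j\pi_j^{r_f})$ has nonzero image, so $\Delta(r_f)\equiv0$.
The image of $\Delta$ in $\F_{p^\kappa}[l]$ thus has degree $d$ and $d+1$ distinct
roots, which is impossible.
\end{proof}

\section{Tilt}

Theorem~\ref{thm:main} makes no assertion about the arithmetic dice in a relation,
so we deal with those first. We then prove the results announced at the beginning,
and end with examples. Write
\[
W_n(X)=\Prb(X[n]>0),\qquad Z_n(X)=\Prb(X[n]=0).
\]

\subsection{Arithmetic dice}

The proof below uses the classical Wiener--Hopf factorization by roots (see
\cite{Feller}, \cite{BF}). The recovery of $z_-/z_+$ from the $Z_n$ is in the
spirit of \cite{Larsen}.

\begin{prop}\label{prop:arith}
Among integer-valued dice whose values have greatest common divisor~$1$, a die is
determined by the two sequences $W_n$ and $Z_n$. Such a die is symmetric if all of
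its tilts vanish.
\end{prop}

\begin{proof}
Let $b$ be the largest value. The function $F(e^\xi)$ has positive second
derivative and tends to infinity as $\xi\to\pm\infty$. So $F$ has a minimum
$\rho$ on $(0,\infty)$, attained at a single point $z_0$, which is a double root
of $F-\rho$. On the circle $|z|=z_0$ we have $|F|\le\rho$, and by the gcd
condition $F=\rho$ only at~$z_0$.

For $|s|>\rho$ the equation $F(z)=s$ has no roots on this circle. Letting
$s\to\infty$ shows that it has $b$ roots $\zeta_i$ outside. Call the roots inside
$\eta_j$. Then
\[
1-\frac{F(z)}{s}=A_0(s)\prod_i\Big(1-\frac{z}{\zeta_i}\Big)
\prod_j\Big(1-\frac{\eta_j}{z}\Big),\qquad
A_0(s)=-\frac{\Prb(X=b)}{s}\prod_i(-\zeta_i).
\]
Put $A_+(s)=\prod(1-1/\zeta_i)$ and $A_-(s)=\prod(1-\eta_j)$. All three functions
are analytic for $|s|>\rho$. For large $s$, take logarithms on $|z|=1$, separate
the zero, positive and negative powers of $z$, and set $z=1$. This gives
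\begin{gather*}
\log A_0=-\sum_{n\ge1}\frac{Z_n}{ns^n},\qquad
\log A_+=-\sum_{n\ge1}\frac{W_n}{ns^n},\\
\log A_-=-\sum_{n\ge1}\frac{\Prb(X[n]<0)}{ns^n}.
\end{gather*}

For $s$ slightly larger than $\rho$ there are two roots $z_-<z_0<z_+$ near~$z_0$,
and a small circuit of $s$ around $\rho$ interchanges them. The other roots stay
off the circle, so their contributions to $A_0$, $A_+$, $A_-$ are single-valued
near~$\rho$. The circuit therefore multiplies these functions by
\[
m_0=\frac{z_-}{z_+},\qquad m_+=\frac{1-1/z_-}{1-1/z_+},\qquad
m_-=\frac{1-z_+}{1-z_-}.
\]
Since $m_0\ne1$, the point $\rho$ is the first singularity of $A_0$ met when $s$
decreases from $+\infty$. So $Z_n$ and $W_n$ determine $\rho$, $m_0$ and $m_+$.
They then determine
\[
z_+(s)=1+\frac{1-1/m_0}{m_+-1},
\]
and with it $F$, because $F(z_+(s))=s$.

If all tilts vanish then $A_+=A_-$, so $m_+=m_-$. This says that
$z_++1/z_+=z_-+1/z_-$, whence $z_-=1/z_+$. Thus $F(z)=F(1/z)$ on an interval, and
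the die is symmetric.
\end{proof}

\subsection{Arbitrary dice}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Recall that Proposition~\ref{prop:before} applies to every relation
(\ref{eq:rel}). If $W_n(X)=W_n(Y)$ for large $n$, it gives
\[
W_a(X)+Z_a(X)\,W_r(X)=W_a(Y)+Z_a(Y)\,W_r(Y),\qquad a\ge1,\ r\ge0.
\]
Taking $r=0$ shows that the $W_a$ agree for all~$a$. Taking $r=1$ then shows that
the $Z_a$ agree, since $W_1>0$. So the tilts $T_a=2W_a+Z_a-1$ agree, and it
suffices to treat the first hypothesis.

Under that hypothesis the displayed identity holds with $T$ in place of~$W$. Again
$r=0$ shows that $T_a(X)=T_a(Y)$ for all~$a$.

Suppose that all these tilts are zero. An arithmetic die with zero tilts is
symmetric by Proposition~\ref{prop:arith}. So is an irrational one: otherwise
Theorem~\ref{thm:main} with $N=1$ would make the payoff $\sgn(x)$ flat, contrary
to Lemma~\ref{lem:flat}. Thus $X$ and $Y$ are both symmetric.

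Suppose instead that some $T_r\ne0$. Then neither die is symmetric, and the
identity gives $Z_a(X)=Z_a(Y)$, hence $W_a(X)=W_a(Y)$, for all~$a$. If both dice
are arithmetic, rescale them by positive constants and apply
Proposition~\ref{prop:arith}. If one is irrational, Theorem~\ref{thm:main} and
Lemma~\ref{lem:flat} show that $Y\sim cX$ for some $c\ne0$. A negative $c$ would
give $T_r=-T_r$, so $c>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
A finite relation $\sum_{i,t}Q_{i,t}(n)\Prb(X_i[n]>t)=0$ has the form
(\ref{eq:rel}), where $h_i$ involves only $n$ and has jump $Q_{i,t}$ at~$t$. By
Theorem~\ref{thm:main} and Lemma~\ref{lem:flat}, every $Q_{i,t}$ is zero.

Now let $X$ be one of the dice, and suppose that
$\sum_{k=0}^mQ_k(n)\Prb(X[n+k]>t)=0$ for large $n$, with $Q_m\ne0$. Conditioning
on the first $n$ rolls shows that the left side is the expected payment of
\[
h_x=\sum_{k=0}^mQ_k(n)\,\Prb(x+X[k]>t).
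\]
If $b>0$ is the largest value of $X$, the jump of $h$ at $t-mb$ is
$Q_m(n)\Prb(X=b)^m\ne0$. This contradicts the same two results.
\end{proof}

\begin{cor}
The tilts of a die are P-recursive if and only if the die is arithmetic or
symmetric.
\end{cor}

\begin{proof}
For an asymmetric irrational die, repeat the last argument with
$\E\sgn(x+X[k])$ in place of $\Prb(x+X[k]>t)$. For an arithmetic die,
$\sum T_ns^{-n}/n=\log(A_-/A_+)$ has an algebraic derivative, and algebraic power
series have P-recursive coefficients \cite{Stanley}. For a symmetric die the tilts
are zero.
\end{proof}

\begin{cor}
Let $X$ be an irrational die, $Y$ any die, and $I$ a bounded interval of positive
length. If $\E|X[n]|=\E|Y[n]|$ for all large $n$, or if
$\Prb(X[n]\in I)=\Prb(Y[n]\in I)$ for all large $n$, then $Y\sim X$ or $Y\sim-X$.
\end{cor}

\begin{proof}
By Lemma~\ref{lem:flat}, these payoffs and their even parts are never flat. So
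Theorem~\ref{thm:main} gives $Y\sim cX$ for some $c\ne0$. In the first case
$|c|=1$ is immediate. In the second, the difference of the indicators of $I$ and
$c^{-1}I$ is a payoff whose expectation for $X$ is eventually zero. If $|c|\ne1$,
both it and its even part have a jump at an endpoint farthest from the origin.
This contradicts Theorem~\ref{thm:main} with $N=1$.
\end{proof}

Call a die {\em tie-free} if $Z_n=0$ for all $n\ge1$. An integer-valued variable
with finitely many values and an irrational mean becomes a tie-free die when it is
centered. For tie-free dice there is a statement of Skolem--Mahler--Lech type.

\begin{cor}\label{cor:tiefree}
If $X$ and $Y$ are tie-free dice and $T_n(X)=T_n(Y)$ for infinitely many~$n$, then
$Y\sim cX$ for some $c>0$. A tie-free die has only finitely many zero tilts.
\end{cor}

\begin{proof}
Symmetric dice have $Z_2>0$, so they are not tie-free. If the first conclusion
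fails, Theorem~\ref{thm:inverse} therefore gives an $a$ with
$T_a(X)-T_a(Y)\ne0$. Invert this number in~$R$. There is an $\eta>0$ such that,
for $r\le\eta q$ and for either die, $r$ rolls cannot change the sign of $q$ times
a total of $a$ rolls. By the prime number theorem, every large $n$ can be written
as $aq+r$ with $q=p^\kappa$ and $0\le r\le\eta q$. Lemma~\ref{lem:frob} then gives
\[
T_n(X)-T_n(Y)\equiv T_a(X)-T_a(Y)\not\equiv0.
\]
The second assertion is proved in the same way, starting from $T_a(X)\ne0$.
\end{proof}

\subsection{Examples}

A wall is already visible for small primes. Let $X$ take the values $1$ and
$-1/\sqrt2$ with probability $1/2$ each, and take $a=1$, $q=11$. Then $T_1=0$, and
the wall is at $r=11/\sqrt2=7.77\ldots$. Lemma~\ref{lem:frob} predicts that
$T_{11+r}\equiv0$ for $0\le r\le7$. At $r=8$ a run of eight 1's can overturn a
magnified negative roll, so that $T_{19}\equiv2^{-8}$. The exact values are:
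\[
{\small
\begin{array}{c|ccccccccc}
n&11&12&13&14&15&16&17&18&19\\ \hline
2^{n-1}T_n&462&1254&1716&4719&6435&17875&24310&68068&167960\\
\bmod 11&0&0&0&0&0&0&0&0&1
\end{array}}
\]

Next, consider the die with four equally likely faces
\[
-1,\quad-1,\quad1-\eta,\quad1+\eta,\qquad 0<\eta<1.
\]
It has mean zero and is asymmetric. Its total is $U+\eta V$, where $U$ is a sum of
$n$ fair signs, $|V|\le n$, and $V$ is symmetric given~$U$. For $n<1/\eta$ the
total has the sign of $U$ unless $U=0$, when it has the sign of~$V$. Hence $T_n=0$
for all $n<1/\eta$. So the number of tilts needed in Theorem~\ref{thm:inverse}
cannot be bounded in terms of the number of faces and their probabilities.

Three comments indicate what remains open.
\begin{enumerate}
\item Theorem~\ref{thm:inverse} does not extend to arbitrary random variables.
Let $X+1$ be exponential and $1-Y$ Poisson, both with mean~1. The classical
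relation between gamma and Poisson tails says that
$\Prb(X[n]>0)=\Prb(Y[n]>0)$ for all~$n$. We do not know whether the theorem holds
for all bounded random variables that take both signs.
\item We do not know whether an asymmetric irrational die that is not tie-free can
have infinitely many zero tilts. The congruence before the wall is then
$T_{aq+r}\equiv T_a+Z_aT_r$, and the proof of Corollary~\ref{cor:tiefree} has no
control over the last term.
\item Congruences show that numbers are different, but give no information about
their order. An explicit description of the sign of $T_n$ for non-lattice dice
with mean and third moment zero, parallel to \cite{BGGH}, would require other
ideas.
\end{enumerate}

\begin{thebibliography}{BGGH17}

\bibitem[BF02]{BF}
C.~Banderier and P.~Flajolet, \emph{Basic analytic combinatorics of directed
lattice paths}, Theoret. Comput. Sci. \textbf{281} (2002), 37--80.

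\bibitem[BGGH17]{BGGH}
J.P.~Buhler, A.C.~Gamst, R.L.~Graham, and A.W.~Hales, \emph{Explicit error bounds
for lattice Edgeworth expansions}, arXiv:1710.08845.

\bibitem[BGH18]{BGH}
J.~Buhler, R.~Graham, and A.~Hales, \emph{Maximally nontransitive dice}, Amer.
Math. Monthly \textbf{125} (2018), 387--399.

\bibitem[BGM26]{BGM}
P.~Belmans, S.~Galkin, and S.~Mukhopadhyay, \emph{Can one hear the shape of a
lattice random walk?}, arXiv:2610.08348.

\bibitem[Bur72]{Burdick}
D.L.~Burdick, \emph{A note on symmetric random variables}, Ann. Math. Statist.
\textbf{43} (1972), 2039--2040.

\bibitem[CD17]{CD}
L.~Chaumont and R.~Doney, \emph{On distributions determined by their upward,
space-time Wiener--Hopf factor}, arXiv:1702.00067.

\bibitem[DF23]{DF}
D.~Dolgopyat and K.~Fernando, \emph{An error term in the central limit theorem for
sums of discrete random variables}, Int. Math. Res. Not. IMRN (2023).

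\bibitem[Fel71]{Feller}
W.~Feller, \emph{An introduction to probability theory and its applications},
vol.~II, second ed., Wiley, 1971.

\bibitem[GP17]{GP}
S.~Garrabrant and I.~Pak, \emph{Words in linear groups, random walks, automata and
P-recursiveness}, J. Comb. Algebra \textbf{1} (2017), 127--144.

\bibitem[Kwa19]{Kw}
M.~Kwa\'snicki, \emph{Random walks are determined by their trace on the positive
half-line}, arXiv:1902.08481.

\bibitem[Lar24]{Larsen}
M.J.~Larsen, \emph{Can one hear the shape of a random walk?}, arXiv:2412.19762.

\bibitem[Lec53]{Lech}
C.~Lech, \emph{A note on recurring series}, Ark. Mat. \textbf{2} (1953), 417--421.

\bibitem[Rhi73]{Rhin}
G.~Rhin, \emph{Sur la r\'epartition modulo $1$ des suites $f(p)$}, Acta Arith.
\textbf{23} (1973), 217--248.

\bibitem[Sta80]{Stanley}
R.P.~Stanley, \emph{Differentiably finite power series}, European J. Combin.
\textbf{1} (1980), 175--188.

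\bibitem[SvS15]{SvS}
K.~Samol and D.~van Straten, \emph{Dwork congruences and reflexive polytopes},
Ann. Math. Qu\'e. \textbf{39} (2015), 185--203.

\bibitem[Zho15]{Zhou}
M.~Zhou, \emph{Return probabilities of random walks}, arXiv:1512.04142.

\end{thebibliography}

\end{document}
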